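# Sharp High-Dimensional Bounds for the Noncoverage Probability of Minimax Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Casella lowered the noncoverage probability of the usual confidence sphere for a $p$-variate normal mean by recentering it. We determine how far it can be lowered when the level is fixed, $p\to\infty$ and $|\theta|^2/p\to\tau>1$. We prove an explicit lower bound, sharp to a factor $1+o(1)$, for the largest normalized noncoverage over any spherical shell of diverging width. The bound applies to minimax confidence sets of every shape, and one minimax set attains it for all $\tau>1$. The positive-part James–Stein sphere with constant $p-2$ has a phase transition at a point $\tau_1\in(1.828,1.84]$. Above $\tau_1$ it is asymptotically optimal, in this sense, among spheres of the usual radius, and is within an explicit factor of the bound. Below $\tau_1$ it exceeds the bound by a factor exponential in $p$. Some sphere of the usual radius stays within a bounded factor of the bound if and only if $\tau>2\sqrt2-1$.

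*Key words and phrases.* Confidence sets, Stein estimation, local minimax bound, sharp large deviations.

## 1. Introduction

Recentering the usual confidence sphere raises its coverage probability at no cost in volume. This paper asks how much of the available gain is captured in that way.

Let $X\sim N_p(\theta,I)$ and $P(\chi^2_p\le c^2)=1-\alpha$, and let $V$ be the volume of the ball $B(x,c)$. The usual set $B(X,c)$ has the smallest maximum expected volume at level $1-\alpha$. A procedure $C$ is therefore *minimax* exactly when, for every $\theta$, its expected volume is at most $V$ and its noncoverage probability
$$R(\theta,C)=P_\theta\{\theta\notin C(X)\}$$
is at most $\alpha$.

Following a suggestion of Stein (1962), Brown (1966) and Joshi (1967) showed that the usual set can be improved when $p\ge3$. Hwang and Casella (1982) gave the first explicit improvement,
$$C_a(x)=B(\delta_a(x),c),\qquad \delta_a(x)=(1-a/|x|^2)^+x .$$
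By their Theorem 3.1, $R(\theta,C_a)\le\alpha$ for all $\theta$ if $p\ge4$ and $0<a\le a_0$, where
$$\Big\{\frac{c+(c^2+a_0)^{1/2}}{a_0^{1/2}}\Big\}^{p-3}e^{-c\sqrt{a_0}}=1. \tag{1.1}$$
Their tables led them to expect little from increasing $a$. Hwang and Casella (1984) extended the domination to $p=3$. Sets of reduced volume were proposed by Berger (1980), Tseng and Brown (1997), Samworth (2005) and others; see Casella and Hwang (2012). Abeysekera and Kabaila (2017) optimized center and radius numerically.

The optimality results known to us concern other criteria. Pinsker (1980) and Beran (1995) give the first-order theory of risk and of the size of Stein confidence balls as $p\to\infty$. Puhalskii and Spokoiny (1998) develop minimax bounds for logarithms of error probabilities. Ermakov (2012) obtains sharp moderate deviation bounds in fixed dimension. In a problem with auxiliary data, You, Yi and Cao (2026) find first-order optimal radii when the dimension is proportional to $\log(1/\alpha)$. We know of no sharp lower bound for the noncoverage of minimax sets in high dimension.

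Fix $\alpha$ and let $|\theta|^2/p\to\tau>1$. Good procedures then have exponentially small noncoverage, so we compare them by ratios. Our results involve two explicit functions $M(|\theta|)$ and $S(|\theta|)$, given in (2.5), and two thresholds
$$\tau_0=2\sqrt2-1<\tau_1\le1.84 .$$

1. Every minimax procedure has $R\ge(1-o(1))M$ somewhere in every shell of diverging width. A single minimax procedure has $R\le(1+o(1))M$ for all $\tau>1$.
2. For spheres of radius $c$ with arbitrary centers, the sharp bound is $S$ when $\tau>\tau_0$, and $S/M$ has a finite limit. When $\tau\le\tau_0$, no such sphere keeps $R/M$ bounded on the shell.
3. The sphere $C_{p-2}$ has $R\sim S$ when $\tau>\tau_1$, and $R/M$ exponentially large when $\tau<\tau_1$. For $C_{a_0}$, the ratio $R/M$ is exponentially large at every $\tau>1$.

For example, throughout a shell at $|\theta|^2=3p$, no minimax set can asymptotically remove more than 5.4% of the noncoverage of $C_{p-2}$. No other choice of center can remove any fixed fraction of it. At $|\theta|^2=1.5p$, a minimax set removes all but an exponentially small fraction.

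The proofs reduce the problem to two coordinates, which describe the error along $X$ and the error perpendicular to $X$. A volume constraint then becomes a Neyman–Pearson problem in the plane. A diameter constraint leads to a Gaussian integral that diverges at $\tau_0$. Except for minimaxity, the arguments need only $c^2/p\to b\in(0,\infty)$, and we work in that generality.

Section 2 gives the reduction, Section 3 the lower bounds, and Section 4 the sets that attain them. Section 5 has further comments. Two technical proofs are deferred to the Appendix.

## 2. Representations of noncoverage probabilities

Throughout, $p\to\infty$ and $c^2/p\to b\in(0,\infty)$. Put
$$T=\{\tau:\ \tau/(1+\tau)<b<\tau\}.$$
For fixed $\alpha$ we have $b=1$ and $T=(1,\infty)$. The letter $K$ denotes positive constants not depending on $p$.

Write $\rho=|\theta|$, $r=|x|$, $\hat x=x/r$ and $m=\theta'\hat x$. Define
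$$u(r)=r-p/r,\qquad w=\rho^2-m^2-c^2,\qquad z=u(r)-m .$$
Then, for a unit vector $\xi\perp\hat x$,
$$\theta=\{u(r)-z\}\hat x+(c^2+w)^{1/2}\xi. \tag{2.1}$$
In particular, when $r^2>p$ the sphere $C_p(x)$ misses $\theta$ exactly when $w+z^2>0$.

As in Hwang and Casella (1982), we use spherical coordinates. If $\omega$ is the area of the unit sphere in $\mathbb R^{p-1}$, the density of $(r,m)$ under $P_\theta$ is
$$f(r,m)=\omega(2\pi)^{-p/2}\rho^{2-p}r^{p-1}(\rho^2-m^2)^{(p-3)/2}e^{-(r^2-2rm+\rho^2)/2}. \tag{2.2}$$

For $\rho>c$, let $k=(\rho^2-c^2)^{1/2}$, let $r_0>0$ solve $u(r_0)=k$, and put
$$s=\frac p{r_0^2},\qquad\gamma=1-s=\frac k{r_0},\qquad\kappa=\frac{1+s}{1-s},\qquad\lambda=\frac1\gamma-\frac p{c^2}. \tag{2.3}$$
If $\rho^2/p\to\tau\in T$, these four quantities converge. In limiting expressions we use the same letters for their limits. The limits satisfy $(1-s)^2/s=\tau-b$ and $\lambda=1/\gamma-1/b$. The inequality $\tau/(1+\tau)<b$ is equivalent to $\lambda>0$.

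Define
$$N(\rho)=\frac{\sqrt{2\pi}\,f(r_0,k)}{k\lambda\sqrt{1+s}}
=\frac{c^{p-3}e^{-c^2/2}}{2^{(p-3)/2}\Gamma(\frac{p-1}2)}\cdot\frac{(r_0/\rho)^{p-2}e^{-ps/2}}{\gamma\lambda\sqrt{1+s}}, \tag{2.4}$$
$$M(\rho)=\kappa^{b\lambda/2}(b/\gamma)^{1/2}N(\rho),\qquad S(\rho)=\{1-\lambda(1+s)\}^{-1/2}N(\rho). \tag{2.5}$$
The function $S$ is used only where $\lambda(1+s)<1$. By Stirling's formula,
$$-p^{-1}\log N\to E(\tau)=\tfrac12\{b-1-\log b+s+\log(\tau s)\}.$$

On $\{m>0\}$, the pair $(w,z)$ has density $g_\rho(w,z)=f(r,m)/\{2mu'(r)\}$. We compare it with
$$\nu(w,z)=\frac\lambda2e^{-\lambda w/2}\,\frac{e^{-z^2/\{2(1+s)\}}}{\sqrt{2\pi(1+s)}},$$
where $s$ and $\lambda$ take their limiting values at $\tau$. Let
$$\Omega_\epsilon=\{m>0,\ |w|\le\epsilon p,\ |z|\le\epsilon\sqrt p\}.$$

**LEMMA 2.1.** *Let $\tau\in T$ and $\eta>0$. There is $\epsilon>0$ such that, for all large $p$ and all $\rho$ with $|\rho^2/p-\tau|\le\epsilon$,*
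$$\Big|\log\frac{g_\rho(w,z)}{N(\rho)\nu(w,z)}\Big|\le\eta(1+|w|+z^2)\quad\text{on }\Omega_\epsilon .$$

**PROOF.** Measure $r,m,k$ and $r_0$ in units of $\sqrt p$. Set
$$F(r,m)=\log r+\tfrac12\log(\tau-m^2)-\tfrac12r^2+rm,\qquad r>0,\ m^2<\tau, \tag{2.6}$$
and let $F_p$ be the same function with $\rho^2/p$ in place of $\tau$. Then
$$f\propto e^{(p-3)F_p}\,r^2e^{-3r^2/2+3rm}. \tag{2.7}$$

Regard $F_p$ as a function of $W=w/p$ and $Z=z/\sqrt p$. It is smooth near the origin, uniformly in $p$ and $\rho$. With the values (2.3),
$$\frac{\partial F_p}{\partial Z}=-\frac Z{1+r^{-2}},\qquad
\frac{\partial F_p}{\partial W}\Big|_{Z=0}=-\frac12\Big(\frac rm-\frac1{\rho^2/p-m^2}\Big)=-\frac\lambda2+O(|W|).$$
Hence, on $\Omega_\epsilon$,
$$p\{F_p-F_p(r_0,k)\}=-\frac{\lambda w}2-\frac{z^2}{2(1+s)}+O\{\epsilon(|w|+z^2)\}. \tag{2.8}$$
The logarithm of $g_\rho e^{-pF_p}$ varies by $O(\epsilon)$ on $\Omega_\epsilon$. By (2.4), $g_\rho(0,0)=N\lambda/\{2\sqrt{2\pi(1+s)}\}$. Finally, $s$ and $\lambda$ are within $O(\epsilon)+o(1)$ of their limiting values. □

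Write $P_0=(s^{-1/2},(\tau-b)^{1/2})$ for the limit of $(r_0,k)/\sqrt p$, and put $F_0=F(P_0)$. The next lemma is a form of Laplace's method, proved in the Appendix.

**LEMMA 2.2.** *Let $\rho^2/p\to\tau\in T$. Let $H_p(r,m)$ be Borel functions such that $H_p(r\sqrt p,m\sqrt p)/p$ converges locally uniformly on the domain of $F$ to a continuous function $H$.*

(a) *Suppose $F<F_0$ on $\{H\ge0\}\setminus\{P_0\}$. Let $t\in\mathbb R$ and $q\ge0$, with $q\lambda(1+s)<1$. Suppose that for every $\eta>0$ there is $\epsilon>0$ such that, for large $p$,*
$$|H_p-(w+qz^2-t)|\le\eta(1+|w|+z^2)\quad\text{on }\Omega_\epsilon. \tag{2.9}$$
*Then*
$$P_\theta(H_p>0)/N(\rho)\to e^{-\lambda t/2}\{1-q\lambda(1+s)\}^{-1/2}.$$

(b) *If $H>0$ and $F>F_0$ at some point, then $P_\theta(H_p>0)\ge e^{\eta p}N(\rho)$ for some $\eta>0$ and all large $p$.*

To apply this to spheres, we must maximize $F$ over the noncoverage region. For $\tau>b$ and $|v|<\sqrt b$, let $m_v=(\tau-b+v^2)^{1/2}$ and
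$$D_\tau(v)=m_v\Big\{1+\frac{(m_v+v)^2}4\Big\}^{1/2},\qquad
G_\tau(v)=\int_0^v y\Big\{\frac1{D_\tau(y)}-\frac1{b-y^2}\Big\}dy .$$
The two thresholds are
$$\tau_0=b-2+2\sqrt{1+b^2},\qquad\tau_1=\inf\{\tau>b:\ G_\tau\le0\text{ on }(-\sqrt b,\sqrt b)\}. \tag{2.10}$$
Put $h_0=(\tau_0-b)^{1/2}$, so that $h_0(1+h_0^2/4)^{1/2}=b$. For $h\ge0$, put
$$H^h(r,m)=\{\max(r-1/r,\,h)-m\}^2+\tau-b-m^2 .$$

**LEMMA 2.3.** *We have $\tau_0<\tau_1\le b+b^2$. For $\tau\in T$ the following hold.*

(a) *The quantity $1-\lambda(1+s)$ has the sign of $\tau-\tau_0$.*

(b) *If $h=0$ and $\tau>\tau_1$, or if $h=h_0$ and $\tau>\tau_0$, then $F<F_0$ on $\{H^h\ge0\}\setminus\{P_0\}$.*

(c) *If $\tau<\tau_1$, then $H^0>0$ and $F>F_0$ at some point.*

**REMARK.** The Appendix shows that $\tau_1\le1.84$ when $b=1$.

**PROOF.** Lengths are again in units of $\sqrt p$, so $u=r-1/r$ and $k^2=\tau-b$.

Both $m_v$ and $m_v+v$ are positive and increase with $\tau$. Thus $G_\tau(v)$ is strictly decreasing in $\tau$ for $v\ne0$. It follows that $G_\tau(v)<0$ for all $v\ne0$ if $\tau>\tau_1$, and that $G_\tau$ is positive somewhere if $\tau<\tau_1$.

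Since $D_\tau\ge k$, we have $\tau_1\le b+b^2$. At $\tau=\tau_0$ we have $D_\tau(0)=b$ and $D'_\tau(0)>0$, so $G_\tau(v)>0$ for small negative $v$. By continuity, $\tau_1>\tau_0$.

Part (a) follows from $D_\tau(0)=(1-s^2)/(2s)$, which gives
$$\lambda-\frac1{1+s}=\frac1{D_\tau(0)}-\frac1b .$$

For the other parts we use
$$\frac{\partial F}{\partial r}=m-u,\qquad\frac{\partial F}{\partial m}=r-\frac m{\tau-m^2}.$$
For fixed $m$, the function $F$ is strictly concave in $r$, with its maximum at the point $r(m)$ where $u=m$. The maximum value has derivative $r(m)-m/(\tau-m^2)$. This is positive for $m\le0$. It is also positive for $0<m\le k$, since there
$$r(m)/m\ge1/\gamma>1/b\ge1/(\tau-m^2).$$
So $F<F_0$ on $\{m\le k\}\setminus\{P_0\}$.

Next let $P_v$ be the point with $m=m_v$ and $u=m_v+v$. Along this curve,
$$\frac{dm}{dv}=\frac vm,\qquad\frac{dr}{dv}=\frac{ru}{m\sqrt{u^2+4}} .$$
Using $r(\sqrt{u^2+4}-u)=2$, we obtain
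$$\frac d{dv}F(P_v)=v\Big\{\frac2{m\sqrt{u^2+4}}-\frac1{b-v^2}\Big\}.$$
Thus $F(P_v)=F_0+G_\tau(v)$.

In (b) we have $h<k$. Take a point with $m>k$ and $H^h\ge0$, and let $\zeta=(m^2-k^2)^{1/2}$. Either $u\ge m+\zeta$, or $\max(u,h)\le m-\zeta$. Take $v=\zeta$ in the first case and $v=-\zeta$ in the second. In both cases $m_v+v\ge h$, and concavity in $r$ gives $F\le F_0+G_\tau(v)$. This proves (b) for $h=0$.

If $h=h_0$, note that $m_y+y$ increases with $y$, so it is at least $h_0$ for all $y$ between $0$ and $v$. There
$$D_\tau(y)\ge k(1+h_0^2/4)^{1/2}>b,$$
and again $G_\tau(v)<0$.

For (c), take $v$ with $G_\tau(v)>0$. Starting from $P_v$, change $r$ slightly so as to increase $|u-m|$. □

## 3. Lower bounds

Procedures are assumed jointly Borel in $(x,\theta)$. We consider two classes:
$$\mathcal V=\{C:\ \sup_\theta E_\theta\operatorname{Vol}C(X)\le V\},\qquad
\mathcal D=\{C:\ \operatorname{diam}C(x)\le2c\text{ for all }x\}.$$
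The first contains every minimax procedure, and the second contains every sphere of radius $c$. No invariance or coverage condition is imposed.

There is no pointwise lower bound in $\mathcal V$, because a null set of parameters can be added to $C(x)$ at no cost. We therefore use a local minimax formulation, in the spirit of Hájek (1972). A *shell at* $\tau\in T$ is a sequence of sets
$$\Theta_p=\{\theta:\ \rho_p\le|\theta|\le\rho_p+d\}$$
such that $\rho_p^2/p\to\tau$, the width $d=d_p$ tends to infinity, and $(\rho_p+d)^2/p$ stays in a compact subset of $T$. The width may grow arbitrarily slowly.

**THEOREM 3.1.** *For every shell at $\tau\in T$ and every sequence of procedures $C\in\mathcal V$,*
$$\liminf_{p\to\infty}\ \sup_{\theta\in\Theta_p}\frac{R(\theta,C)}{M(|\theta|)}\ge1 .$$

**PROOF.** Passing to a thinner shell, we may assume $d=o(\sqrt p)$. Then $M/N$ converges uniformly on the shell.

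Give $\theta$ a uniform direction, and give $\rho$ the measure $d\rho/N(\rho)$ on $[\rho_p,\rho_p+d]$. Under the resulting joint measure of $(\theta,X)$, the event $\{\theta\notin C(X)\}$ has mass at most $d\sup_{\Theta_p}R/N$.

The joint measure is rotation invariant. Hence $(\hat x,\xi)$ is a uniformly distributed orthonormal pair, independent of $(\rho,w,z)$. For fixed $(w,z)$, change variables from $\rho$ to $r$ through $\rho^2=c^2+w+\{u(r)-z\}^2$. On $\{m>0\}$, the measure of $(r,w,z)$ has density
$$\frac{mu'(r)}\rho\,\frac{g_\rho(w,z)}{N(\rho)}\,1\{\rho_p\le\rho\le\rho_p+d\}. \tag{3.1}$$
Let $\rho(r)=\{c^2+u(r)^2\}^{1/2}$ for $r>\sqrt p$. By (2.1),
$$|\rho-\rho(r)|\le|z|+|w|/c. \tag{3.2}$$

Let $I=[r_1,r_2]$ be the interval on which $\rho_p+\sqrt d\le\rho(r)\le\rho_p+d-\sqrt d$. Fix a rectangle $\mathcal R=[-W,W]\times[-Z,Z]$. For large $p$, the indicator in (3.1) equals one on $I\times\mathcal R$. On that set, $mu'(r)/\rho$ and $\rho'(r)$ converge uniformly to the same positive constant $j$. In particular, $|I|\sim d/j$.

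Let $\phi(w,z)$ be the probability that the point (2.1) lies in $C(r\hat x)$ when $r$ is uniform on $I$ and $(\hat x,\xi)$ is uniform. Lemma 2.1 gives
$$\sup_{\Theta_p}\frac RN\ge\int_{\mathcal R}(1-\phi)\,\nu\,dw\,dz-o(1). \tag{3.3}$$
This holds for any procedure.

We now use the volume constraint. Let $v(r)$ be the average of $\operatorname{Vol}C(r\hat x)/V$ over $\hat x$, and let $U=(\chi_p^2/p)^{1/2}$. For $\sigma\ge\sqrt p$, the law $N_p(0,\sigma^2I/p)$ is a mixture of the $P_\theta$. Hence $Ev(\sigma U)\le1$.

Put $l=|I|^{1/2}$ and integrate against $d\sigma/\sigma$ over $[r_1-l,r_2+l]$. This range is allowed because $(r_1-l)/\sqrt p\to s^{-1/2}>1$. We obtain
$$P\Big(\frac{r_2}{r_2+l}\le U\le\frac{r_1}{r_1-l}\Big)\int_I v(r)\frac{dr}r\le\log\frac{r_2+l}{r_1-l}.$$
The probability tends to one, since $\sqrt p(U-1)$ is tight and $l\to\infty$. As $r_2/r_1\to1$, the average of $v$ over $I$ is at most $1+o(1)$.

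After averaging over $\xi$, Lebesgue measure divided by $V$ has density
$$\mu_p(w)=\frac{\omega(c^2+w)^{(p-3)/2}}{2V}\ \longrightarrow\ \mu(w)=\frac{e^{w/(2b)}}{2b\sqrt{2\pi b}} \tag{3.4}$$
in the coordinates $(w,z)$. The convergence is locally uniform, and follows from
$$V=\frac\omega{p-1}\int_{-c}^c(c^2-z^2)^{(p-1)/2}dz\sim\frac{\omega c^{p-1}\sqrt{2\pi b}}p .$$
Therefore
$$\int_{\mathcal R}\phi\,\mu\,dw\,dz\le1+o(1). \tag{3.5}$$

The ratio $\nu/\mu$ is proportional to $\exp\{-(w+z^2/\kappa)/(2\gamma)\}$. For $A_t=\{w+z^2/\kappa\le t\}$, direct integration gives
$$\int_{A_t}\mu=\kappa^{1/2}e^{t/(2b)},\qquad\int_{A_t^c}\nu=e^{-\lambda t/2}(b/\gamma)^{1/2}. \tag{3.6}$$
Take $t=-b\log\kappa$, so that the first integral is one. Let $\Lambda$ be the value of $\nu/\mu$ on the boundary of $A_t$. Since $(1-\phi)\nu+\Lambda\phi\mu\ge\min(\nu,\Lambda\mu)$, (3.3) and (3.5) give
$$\liminf\ \sup_{\Theta_p}\frac RN\ge\int_{\mathcal R}\min(\nu,\Lambda\mu)-\Lambda .$$
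As $\mathcal R$ increases to the plane, the right side tends to $\kappa^{b\lambda/2}(b/\gamma)^{1/2}$ by (3.6). This is the limit of $M/N$. □

**THEOREM 3.2.** *Consider a shell at $\tau\in T$ and a sequence of procedures $C\in\mathcal D$.*

(a) *If $\tau>\tau_0$, then $\liminf\sup_{\Theta_p}R/S\ge1$.*

(b) *If $\tau\le\tau_0$, then $\sup_{\Theta_p}R/M\to\infty$.*

(c) *If $\tau<\tau_0$, then $\sup_{\Theta_p}R/M\ge\exp(\eta d^2)$ for some $\eta>0$ and all large $p$.*

**REMARK.** In (c), the loss is exponential in $p$ when the width is proportional to $\sqrt p$.

**PROOF.** For (a) and (b), assume $d=o(\sqrt p)$ and start from (3.3), with $W$ so large that $e^{\lambda W/2}\ge2e^{\lambda Z^2/2}$.

Fix $x$, $\xi$ and $z\in[-Z,Z]$. Consider the two segments of points with coordinates $(w,z,\xi)$ and $(w',-z,-\xi)$, where $|w|,|w'|\le W$. By (2.1), the squared distance between two such points is
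$$4z^2+\big(\sqrt{c^2+w}+\sqrt{c^2+w'}\big)^2=4c^2+4z^2+2(w+w')+O(1/p).$$

Suppose that $C(x)$ meets both segments, and let $w_*$ and $w_*'$ be the suprema of the covered values. The diameter constraint gives $w_*+w_*'\le-2z^2+O(1/p)$. With the weight $\frac\lambda2e^{-\lambda w/2}dw$, the uncovered parts of the two segments have total mass at least
$$e^{-\lambda w_*/2}+e^{-\lambda w'_*/2}-2e^{-\lambda W/2}\ \ge\ 2e^{\lambda z^2/2}-2e^{-\lambda W/2}-o(1),$$
by the inequality of arithmetic and geometric means. If $C(x)$ misses one segment entirely, the last bound holds by the choice of $W$.

The map $(z,\xi)\mapsto(-z,-\xi)$ preserves the measure in (3.3). Hence
$$\liminf\ \sup_{\Theta_p}\frac RN\ge\int_{-Z}^Z\frac{e^{\lambda z^2/2-z^2/\{2(1+s)\}}}{\sqrt{2\pi(1+s)}}\,dz-e^{-\lambda W/2}.$$
Let $W\to\infty$ and then $Z\to\infty$. By Lemma 2.3(a), the limit is $\{1-\lambda(1+s)\}^{-1/2}$ if $\tau>\tau_0$, and is infinite otherwise. This proves (a) and (b).

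For (c), put $\Delta=\{\lambda-1/(1+s)\}/2>0$, and take $\epsilon$ from Lemma 2.1 with tolerance $\Delta/4$. Since $d=O(\sqrt p)$, we may shrink $d$ by a bounded factor and assume that $d/\sqrt p$ is below any prescribed constant. Restrict (3.1) to those $r$ for which $\rho(r)$ lies in the middle third of $[\rho_p,\rho_p+d]$, and to
$$d/8\le|z|\le d/8+1,\qquad0<w+z^2<1 .$$
By (3.2), these points lie in the shell, and Lemma 2.1 applies to them. The density (3.1) is at least $K^{-1}e^{\Delta z^2/2}$ there. The range of $r$ has length at least $d/K$.

The points $(w,z,\xi)$ and $(w,-z,-\xi)$ are more than $2c$ apart, so at least one of them is uncovered. The noncoverage event thus has mass at least $K^{-1}d\,e^{\Delta d^2/128}$. Dividing by $d$ proves (c), because $M/N$ is bounded. □

## 4. Minimax confidence sets attaining the bounds

We first treat spheres. Besides $C_a$, consider the sphere whose center is kept away from the origin,
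$$\tilde C(x)=B\big(\max\{u(|x|),h_0\sqrt p\}\,\hat x,\ c\big),$$
with any center at $x=0$.

**THEOREM 4.1.** *Let $|\theta|^2/p\to\tau\in T$.*

(a) *If $a=p+o(\sqrt p)$ and $\tau>\tau_1$, then $R(\theta,C_a)\sim S(|\theta|)$.*

(b) *If $\tau>\tau_0$, then $R(\theta,\tilde C)\sim S(|\theta|)$.*

(c) *Let $a/p\to A\in[0,\infty)$. If $A\ne1$ or $\tau<\tau_1$, then $R(\theta,C_a)\ge e^{\eta p}M(|\theta|)$ for some $\eta>0$ and all large $p$.*

**REMARK.** For fixed $\alpha$, taking logarithms in (1.1) shows that $a_0/p$ tends to the root $A\approx0.869$ of $\sinh^{-1}(A^{-1/2})=A^{1/2}$. So (c) applies to $C_{a_0}$ at every $\tau>1$.

**PROOF.** A sphere of radius $c$ centered at $\ell(r)\hat x$ misses $\theta$ exactly when
$$H_p=\{\ell(r)-m\}^2+w>0 .$$
In (a) and (b), $\ell=u+o(1)$ uniformly on $\Omega_\epsilon$ for small $\epsilon$. Thus (2.9) holds with $q=1$ and $t=0$. The limits $H$ are $H^0$ and $H^{h_0}$, respectively. Lemmas 2.2(a) and 2.3(a,b) give both statements.

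Part (c) with $A=1$ follows from Lemmas 2.2(b) and 2.3(c). If $A\ne1$, then
$$H=\{(r-A/r)^+-m\}^2+\tau-b-m^2$$
is positive at $P_0$. At that point $\partial F/\partial m=\lambda\sqrt{\tau-b}>0$, so Lemma 2.2(b) applies at a nearby point. □

Attaining $M$ calls for a different shape. The proof of Theorem 3.1 suggests a set that looks locally like $A_t$. Let $\psi(y)=y-p-p\log(y/p)\ge0$, with $\psi(0)=\infty$. With $s,\gamma,\kappa$ evaluated at $\rho=|\theta|$ by (2.3), define
$$Q(\theta,x)=|\theta-\gamma x|^2-c^2+\gamma\psi(s|x|^2).$$
For a compact interval $J\subset T$ and $\beta>0$, put
$$C^{J,\beta}(x)=\{\theta:\ |\theta|^2/p\in J,\ \ Q(\theta,x)\le-b\log\kappa-\beta\}. \tag{4.1}$$
As a function of $x$, $Q/\gamma$ equals $|x-\theta|^2-2p\log|x|$ plus a constant. So (4.1) inverts likelihood ratio tests against the improper density $|x|^{-p}$. Inverting most powerful tests to control volume is an idea of Pratt (1961), used in the Stein problem by Tseng and Brown (1997).

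**LEMMA 4.1.** *Uniformly for $|\theta|^2/p\in J$,*
$$R(\theta,C^{J,\beta})=\{e^{\lambda\beta/2}+o(1)\}M(|\theta|).$$
*Moreover, $\limsup_p\sup_x\operatorname{Vol}C^{J,\beta}(x)/V\le e^{-\beta/(2b)}$.*

**PROOF.** We use two forms of $Q$:
$$Q=w+(m-\gamma r)^2+\gamma\psi(sr^2)=2\gamma p(F_p^0-F_p)+\gamma p\log(1+w/c^2). \tag{4.2}$$
Here $F_p$ is evaluated at $(r,m)/\sqrt p$, and $F_p^0$ is its value at $(r_0,k)/\sqrt p$. Each form equals $\gamma(r^2-2rm-2p\log r)$ plus a constant, and each vanishes at $(r_0,k)$.

For the first assertion, it suffices to take a sequence with $|\theta|^2/p\to\tau\in J$. Let $H_p=Q+b\log\kappa+\beta$. By (2.8) and the second form in (4.2), condition (2.9) holds with $q=1/\kappa$ and $t=-b\log\kappa-\beta$. Here $1-q\lambda(1+s)=\gamma/b>0$.

In units of $\sqrt p$, put $W=\tau-b-m^2$. The limit $H$ satisfies
$$F-F_0=-\frac H{2\gamma}+\frac12\log\Big(1+\frac Wb\Big)\le-\frac{\lambda H}2-\frac{H-W}{2b}.$$
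The first form in (4.2) shows that $H>W$ except at $P_0$. Lemma 2.2(a) now gives the first assertion.

For the volume, take any sequence $x=x_p\ne0$. Pass to a subsequence on which $r/\sqrt p$ has a limit in $[0,\infty]$. Describe $\theta$ by $w$, $\xi$ and $\tilde z=u(r)^+-m$. The normalized volume element is again $\mu_p(w)\,dw\,d\tilde z$.

The inequality $\log y\le y-1$ gives $\psi(sr^2)\ge s(r-r_0)^2$. Also $|u(r)^+-\gamma r|\le2|r-r_0|$, since the two functions agree at $r_0$ and have slopes in $[0,2]$. As $Q\le0$ on $C^{J,\beta}(x)$, the first form in (4.2) shows that on this set
$$w\le0,\qquad\tilde z^2+(r-r_0)^2\le K|w|. \tag{4.3}$$
For $w\le0$ and large $p$, we have $\mu_p(w)\le Ke^{w/(4b)}$. This bound is integrable over $\{w\le0,\ \tilde z^2\le K|w|\}$.

Suppose that a fixed point $(w,\tilde z)$ belongs to the set for infinitely many $p$. Along those $p$, (4.3) gives $r-r_0=O(1)$. Hence $\tilde z=z$ eventually, and $|\theta|^2/p$ converges to a point of $J$ determined by $\lim r/\sqrt p$ alone. By (2.9), $(w,\tilde z)$ lies in the corresponding set $A_t$, with $t=-b\log\kappa-\beta$. The reverse Fatou lemma and (3.6) give the volume bound. □

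The set (4.1) ignores parameters outside $J$. We use the theorem of Hwang and Casella to restore the confidence level everywhere.

**LEMMA 4.2.** *Fix $\alpha$ and $L>0$. Suppose that $\operatorname{Vol}C(x)\le V$ for all $x$, and that $R(\theta,C)\to0$ uniformly for $|\theta|\le L\sqrt p+c$. Let $C^L(x)$ equal $C(x)$ if $|x|\le L\sqrt p$, and $C_{p/2}(x)$ otherwise. Then $C^L$ is minimax for all large $p$, and*
$$R(\theta,C^L)\le R(\theta,C)+P_\theta(|X|>L\sqrt p).$$

**PROOF.** Only the confidence level needs proof. If $|\theta|>L\sqrt p+c$, then $C_{p/2}(x)$ can cover $\theta$ only when $|x|>L\sqrt p$. Hence
$$R(\theta,C^L)\le R(\theta,C_{p/2})\le\alpha,$$
because $p/2\le a_0$ for large $p$.

For bounded $y=|\theta|^2/p$, the law of large numbers gives, uniformly,
$$\frac{|\delta_{p/2}(X)-\theta|^2}p=1-\frac3{4(1+y)}+o_P(1). \tag{4.4}$$
So for $|\theta|\le L\sqrt p+c$, we have $R(\theta,C^L)\le R(\theta,C)+R(\theta,C_{p/2})\to0$ uniformly. □

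**THEOREM 4.2.** (a) *There are procedures $C^*$, with $\operatorname{Vol}C^*(x)\le V$ for all $x$, such that*
$$R(\theta,C^*)\le\{1+o(1)\}M(|\theta|)$$
*uniformly for $|\theta|^2/p$ in compact subsets of $T$.*

(b) *If $\alpha$ is fixed, $C^*$ can also be chosen minimax for all large $p$, with $p^{-1}\log\sup_{|\theta|^2\le\tau p}R(\theta,C^*)\to-\infty$ for every $\tau\in[0,1)$.*

(c) *If $\alpha$ is fixed, there are spheres of radius $c$, minimax for all large $p$, with $R\le\{1+o(1)\}S$ uniformly for $|\theta|^2/p$ in compact subsets of $(\tau_0,\infty)$.*

**PROOF.** Let $J_n$ be compact intervals increasing to $T$, and let $C^{(n)}=C^{J_n,1/n}$. By Lemma 4.1, there are $p_1<p_2<\cdots$ such that, for $p\ge p_n$, the set $C^{(n)}$ has volume at most $V$ and
$$R(\theta,C^{(n)})\le\{e^{\lambda/(2n)}+1/n\}M(|\theta|)\quad\text{for }|\theta|^2/p\in J_n. \tag{4.5}$$
Taking $C^*=C^{(n)}$ for $p_n\le p<p_{n+1}$ proves (a).

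For (b), we modify $C^{(n)}$ before choosing $p_n$. Put $c'=(c^2-\sqrt p)^{1/2}$, and add the balls $B(0,c')$ and $B(\delta_{p/2}(x),c')$ to $C^{(n)}(x)$. Their volume is $o(V)$, so by Lemma 4.1 the total is still at most $V$ for large $p$. By (4.4), the enlarged set satisfies the hypothesis of Lemma 4.2 for every $L$.

Since $\log N=O(p)$ on $J_n$, we can choose $L=L_n$ so that, for large $p$,
$$P_\theta(|X|>L_n\sqrt p)\le e^{-np}\min\Big\{1,\inf_{\rho^2/p\in J_n}N(\rho)\Big\}\quad\text{whenever }|\theta|^2/p\le\max J_n .$$
For large $p$, the procedure given by Lemma 4.2 is minimax, satisfies (4.5), and has $R\le e^{-np}$ for $|\theta|\le c'$. Now choose $p_n$ and $C^*$ as before.

For (c), apply the same truncation and diagonal choice to $\tilde C$, using Theorem 4.1(b). It remains to check the hypothesis of Lemma 4.2. Let $y=|\theta|^2/p$ be bounded, and put $\bar m=y/\sqrt{1+y}$. By the law of large numbers, the squared error of the center of $\tilde C$, divided by $p$, is uniformly
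$$\frac y{1+y}+\{(h_0-\bar m)^+\}^2+o_P(1).$$
If $\bar m\ge h_0$, the main term is $y/(1+y)$, which is bounded away from one. Otherwise it is at most $\bar m+(h_0-\bar m)^2\le h_0<1$. □

Combining the four theorems, applied to a thinner shell where necessary, gives the comparison with the James–Stein sphere.

**COROLLARY 4.1.** *Fix $\alpha$, and let $C^*$ be as in Theorem 4.2(b).*

(a) *Let $\tau>\tau_1$. For every shell at $\tau$ and every sequence of minimax procedures $C$,*
$$\liminf_{p\to\infty}\ \sup_{\theta\in\Theta_p}\frac{R(\theta,C)}{R(\theta,C_{p-2})}\ \ge\ \operatorname{Eff}(\tau)=\kappa^{\lambda/2}\Big\{\frac{1-\lambda(1+s)}\gamma\Big\}^{1/2}.$$
*Here $s\in(0,1)$ solves $s+1/s=1+\tau$, and $\lambda=s/\gamma$. For $C^*$, the upper limit of the ratio is at most $\operatorname{Eff}(\tau)$ whenever $|\theta|^2/p\to\tau$. For $C\in\mathcal D$, the lower bound holds with $1$ in place of $\operatorname{Eff}(\tau)$.*

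(b) *If $|\theta|^2/p\to\tau\in(1,\tau_1)$, then $R(\theta,C^*)/R(\theta,C_{p-2})$ is exponentially small in $p$. With $C_{a_0}$ in place of $C_{p-2}$, this holds for every $\tau>1$.*

TABLE 1. *Limiting constants for fixed $\alpha$*

| $\tau$ | $E(\tau)$ | $M/N$ | $S/N$ | $\operatorname{Eff}(\tau)$ |
|---|---|---|---|---|
| 2 | .0563 | 1.631 | 2.618 | .623 |
| 3 | .0248 | 1.292 | 1.366 | .946 |
| 4 | .0141 | 1.189 | 1.212 | .981 |
| 5 | .0091 | 1.139 | 1.149 | .991 |

## 5. Comments and generalizations

Hwang and Casella favored spheres partly because they yield intervals for the components of $\theta$. A set belongs to $\mathcal D$ exactly when its projection on every direction lies in an interval of length $2c$. Our results give the asymptotic cost of that requirement. It multiplies the best noncoverage by $S/M$ above $\tau_0$, and by an unbounded factor at or below $\tau_0$.

For general $b$, the results also concern point estimation, since the noncoverage of $B(\delta(X),c)$ is $P_\theta(|\delta-\theta|^2>c^2)$. The endpoint $b=\tau/(1+\tau)$ is Pinsker's limiting risk per coordinate. For $\tau\in T$ above $\tau_1$, the estimator $\delta_{p-2}$ is locally minimax for this tail probability, up to a factor $1+o(1)$. For $\tau\in T$ below $\tau_0$, no estimator attains even the exponent $E$ throughout a shell of width proportional to $\sqrt p$.

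A known covariance matrix and a nonzero shrinkage target are handled by an affine change of variables, with diameter measured in the corresponding metric.

All the results are asymptotic, and no rate of convergence is proved. Table 1 should not be read as a table for small $p$; at $p=25$ and $\alpha=.1$, the ratio $c^2/p$ is still about $1.38$. We have not treated $\tau=b$, the regime $|\theta|^2/p\to\infty$, or the sphere $C_{p-2}$ at exactly $\tau=\tau_1$. For $\tau\le\tau_0$, Theorem 3.2 shows that spheres fall short of $M$, but it does not identify the best one.

## APPENDIX

**PROOF OF LEMMA 2.2.** For (a), choose $\eta\in(0,\min(1,\lambda/2))$ so small that, with $q'=(q+\eta)/(1-\eta)$,
$$(\lambda/2+\eta)q'+\eta<\frac1{2(1+s)} .$$
Take $\epsilon$ for which both Lemma 2.1 and (2.9) hold with this $\eta$. On $\Omega_\epsilon\cap\{H_p>0\}$, we then have
$$w\ge-K-q'z^2,\qquad g_\rho/N\le K\nu\,e^{\eta(|w|+z^2)}.$$
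By the choice of $\eta$, the last function is integrable over $\{w\ge-K-q'z^2\}$.

Lemma 2.1 and (2.9) hold for every tolerance, so $g_\rho/N\to\nu$ and $H_p\to w+qz^2-t$ pointwise. Dominated convergence gives
$$\frac{P_\theta(\Omega_\epsilon\cap\{H_p>0\})}{N}\to\int_{w+qz^2>t}\nu=e^{-\lambda t/2}\{1-q\lambda(1+s)\}^{-1/2}.$$

Next, there is $\eta'>0$ such that $F_p\le F_0-2\eta'$ on $\{H_p>0\}\setminus\Omega_\epsilon$ for large $p$. Otherwise there would be a subsequence of such points with $\liminf F_p\ge F_0$. By (2.6), after rescaling they stay in a compact subset of the domain of $F$. Any limit point differs from $P_0$ and has $H\ge0$ and $F\ge F_0$, contrary to hypothesis.

The factor $r^2e^{-3r^2/2+3rm}$ in (2.7) has bounded integral. Hence
$$P_\theta(\{H_p>0\}\setminus\Omega_\epsilon)\le Kp\,f(r_0,k)\,e^{-\eta'(p-3)}.$$
This is $o(N)$, because $f(r_0,k)/N$ is of exact order $\sqrt p$.

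For (b), there are $\eta'>0$ and a fixed neighborhood of the given point on which $H_p>0$ and $F_p\ge F_0+2\eta'$ for large $p$. Integrating (2.7) over that neighborhood gives
$$P_\theta(H_p>0)\ge K^{-1}p\,f(r_0,k)\,e^{\eta'(p-3)}. \qquad\square$$

**PROOF THAT $\tau_1\le1.84$ WHEN $b=1$.** Take $k^2=\tau-1=.84$. It suffices to show $D_\tau(v)>1-v^2$ for $|v|<1$. Since $D_\tau(y)\ge D_\tau(-y)$ for $y\ge0$, we need only consider $v=-y$ with $0\le y<1$.

Write $m=(k^2+y^2)^{1/2}\le k+y$. Then $m(m-y)\ge k^2-ky$, and so
$$\{m(m-y)\}^2\ge2k^2m(m-y)-k^4\ge k^4-2k^3y .$$
Since $k^3<.77$,
$$D_\tau(-y)^2-(1-y^2)^2\ge.0164-.385y+3y^2-y^4 .$$
For $y\le1/2$, we have $3y^2-y^4\ge11y^2/4$, so the right side is at least $.0164-(.385)^2/11>0$. For $y\ge1/2$, it exceeds $2y^2-.385y>0$. □
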